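# A One-Induction Proof of the Error Bound for Approximate Planning in Discounted Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Dibangoye, Buffet and Charpillet on infinite-horizon discounted decentralized partially observable Markov decision processes (Dec-POMDPs). It concerns a planner that truncates the horizon, selects decision rules within a tolerance α, and propagates occupancy states through transition matrices accurate within a tolerance δ. The theorem bounds the distance between the planner's converged value estimate and the optimal value. The original proof analyzes the three approximations separately and then combines them. We prove the same bound, in absolute value and under the same hypotheses, by one short backward induction that needs no lemma. We then treat early stopping and the loss of the executed policy, and show that each requires an additional term.

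**Keywords:** Dec-POMDPs, occupancy states, approximate dynamic programming.

&nbsp;

Dec-POMDPs model teams of agents that pursue a shared objective while each acts on its own observations. Even their finite-horizon version is NEXP-complete [1]. One way to solve them is to plan over *occupancy states*, which are distributions over hidden states and joint histories. The problem then becomes a deterministic Markov decision process (MDP), to which feature-based heuristic search value iteration (FB-HSVI) applies [3,9].

Two operations dominate the cost of this algorithm: choosing the best decision rule and computing the next occupancy state. Dibangoye, Buffet and Charpillet [4] allowed both to be approximate and bounded the resulting error over an infinite horizon. Their proof has four parts. A rearrangement of sums along an optimal trajectory handles action selection (their Theorem 1). An expansion of products of transition matrices bounds the total variation distance between exact and approximate trajectories (Lemma 1). Hölder's inequality turns that distance into a value error (Theorem 2). Finally, an intermediate policy joins the two estimates, and the truncation error is added (Theorem 3).

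In this paper, we obtain their Theorem 3 directly. We compare the optimal value at one occupancy state with the planner's value at *another*, asking only that the two states share a component of prescribed mass. Any decision rule takes such a pair to a pair of the same kind and earns nearly the same reward at both states. The two Bellman recursions can therefore be compared term by term. The three sources of error enter a single recurrence, whose solution is the stated bound. Tracking shared mass is an established idea [4,6,7]. Our contribution is an induction hypothesis under which it yields the whole theorem at once.

Section 1 recalls the model, and Section 2 defines the approximate operators. Section 3 proves the theorem and two consequences. Section 4 examines tightness, and Section 5 discusses earlier work. The main proof is contained in Section 3.1 and uses nothing that follows it.

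## 1 From Dec-POMDPs to Bellman's equation

This section fixes notation, largely following [3,4].

### 1.1 Dec-POMDPs and occupancy states

**Definition 1 (Dec-POMDP).** A Dec-POMDP $M$ consists of a finite state set $S$; finite action and observation sets for each of $N$ agents; probabilities $p^{a,z}(s,s')$ of reaching state $s'$ with joint observation $z$ after joint action $a$ in state $s$; rewards $r(s,a)$; an initial distribution $b_0$; and a discount factor $\gamma\in(0,1)$. We write $\rho=\|r\|_\infty$.

Let $\Theta_t$ be the set of joint action-observation histories of length $t$. A *decision rule* at step $t$ assigns to each agent an action for each of its private histories. These rules form a finite set $\mathcal D_t$. A *policy* is a sequence of rules, one per step.

An occupancy state at step $t$ is a distribution on $S\times\Theta_t$, written as a row vector. The initial one is $\xi_0=b_0$. A rule $d$ takes $\xi$ to $\xi P_d$, where the stochastic matrix $P_d$ sends $(s,\theta)$ to $(s',(\theta,d(\theta),z))$ with probability $p^{d(\theta),z}(s,s')$. It earns the reward

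$$R(\xi,d)=\sum_{s,\theta}\xi(s,\theta)\,r(s,d(\theta)).$$

This formula is linear in $\xi$. On a nonnegative vector of total mass $m$, its absolute value is at most $\rho m$.

We denote by $\triangle_t$ the set of occupancy states at step $t$. The reader may take it to be the whole simplex. Smaller sets work equally well, provided $\xi_0\in\triangle_0$ and the transition matrices in use, exact or approximate, map $\triangle_t$ into $\triangle_{t+1}$. Inequalities between vectors are componentwise.

### 1.2 The optimality equation

For $\xi\in\triangle_t$, let $V^*_t(\xi)$ be the supremum of $\sum_{k\ge t}\gamma^{k-t}R(x_k,d_k)$ over all sequences of rules, where $x_t=\xi$ and $x_{k+1}=x_kP_{d_k}$. Starting from $\xi_0$, the vector $x_k$ is the law of the state and joint history at step $k$. Hence $V^*_0(\xi_0)$ is the optimal infinite-horizon value of $M$.

We have $|V^*_t|\le\rho/(1-\gamma)$. Separating the first rule from the others gives

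$$V^*_t(\xi)=\max_{d\in\mathcal D_t}\big\{R(\xi,d)+\gamma V^*_{t+1}(\xi P_d)\big\}.\tag{1}$$

The optimal $T$-step value satisfies the same equation for $t<T$ and is zero at step $T$.

## 2 Planning with approximate operators

This section states the hypotheses, which are Definitions 7 and 6 of [4]. Fix a horizon $T$, estimation tolerances $\delta(1),\dots,\delta(T)\in[0,1]$, and selection tolerances $\alpha(0),\dots,\alpha(T-1)\ge0$. (Theorem 3 of [4] writes $\delta\in[0,\infty)^T$, but the operators it refers to are defined only for tolerances in $[0,1]$.)

### 2.1 Approximate state estimation

**Definition 2.** A *δ-approximate state-estimation operator* $\widetilde P$ provides a stochastic matrix $\widetilde P_d$ for each $t<T$ and $d\in\mathcal D_t$, with the following property. For every $\mu\in\triangle_t$, there are $\delta'\in[0,\delta(t+1)]$ and $\mu',\nu,\tilde\nu\in\triangle_{t+1}$ such that

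$$\mu P_d=(1-\delta')\mu'+\delta'\nu,\qquad \mu\widetilde P_d=(1-\delta')\mu'+\delta'\tilde\nu .$$

In particular, $\mu P_d$ and $\mu\widetilde P_d$ are both at least $(1-\delta(t+1))\,\mu'$.

### 2.2 Approximate action selection

The planner evaluates decision rules with $\widetilde P$ in place of $P$.

**Definition 3.** An *α-approximate action-selection operator* $\widetilde G$ takes a function $V$ on $\triangle_{t+1}$ and a state $\xi\in\triangle_t$, where $t<T$. It returns a rule $(\widetilde GV)(\xi)\in\mathcal D_t$ at which $d\mapsto R(\xi,d)+\gamma V(\xi\widetilde P_d)$ is within $\alpha(t)$ of its maximum.

Planning with $(\widetilde P,\widetilde G)$ defines the value functions $\widetilde V_T=0$ and

$$\widetilde V_t(\xi)=R(\xi,d)+\gamma\widetilde V_{t+1}(\xi\widetilde P_d),\qquad d=(\widetilde G\widetilde V_{t+1})(\xi).\tag{2}$$

We call $\widetilde V_0(\xi_0)$ the *converged estimate*. It is the value that the planner assigns to its own policy, denoted $\pi^{\alpha,\delta}$ in [4], and the analysis there takes it as the result of FB-HSVI. As in [4, Section 3.4], the *error* is the difference between the estimate and the optimal value. Section 3.2 covers the bounds held during an actual sequence of trials.

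## 3 The error bound by a single induction

This section proves Theorem 3 of [4] and then draws two consequences.

### 3.1 The main theorem

Let $c_t=\prod_{k=1}^t(1-\delta(k))$, so that $c_0=1$, and put

$$B_\delta=2\rho\sum_{t=0}^{T-1}\gamma^t(1-c_t),\qquad B_\alpha=\sum_{t=0}^{T-1}\gamma^t\alpha(t).$$

**Theorem 1.** *Let $\varepsilon>0$, and let the horizon $T$ satisfy $\gamma^T\rho/(1-\gamma)\le\varepsilon$, as it does for $T=\lceil\log_\gamma((1-\gamma)\varepsilon/\rho)\rceil$. For any δ-approximate $\widetilde P$ and any α-approximate $\widetilde G$,*

$$\big|V^*_0(\xi_0)-\widetilde V_0(\xi_0)\big|\;\le\;B:=B_\delta+B_\alpha+\varepsilon .$$

*Proof.* Call $x,y\in\triangle_t$ *linked* if $x\ge c_t\mu$ and $y\ge c_t\mu$ for some $\mu\in\triangle_t$. Define

$$e_T=\frac{\rho}{1-\gamma},\qquad e_t=2\rho(1-c_t)+\alpha(t)+\gamma e_{t+1}.$$

We show by backward induction that

$$|V^*_t(x)-\widetilde V_t(y)|\le e_t\quad\text{for all linked }x,y\in\triangle_t.\tag{3}$$

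This suffices, because $\xi_0$ is linked to itself and $e_0=B_\delta+B_\alpha+\gamma^Te_T\le B$.

For $t=T$, (3) holds because $\widetilde V_T=0$. Let $t<T$, let $x,y$ be linked through $\mu$, and take any $d\in\mathcal D_t$.

*The rewards are close.* The vectors $x-c_t\mu$ and $y-c_t\mu$ are nonnegative and have mass $1-c_t$, so

$$|R(x,d)-R(y,d)|=|R(x-c_t\mu,d)-R(y-c_t\mu,d)|\le2\rho(1-c_t).$$

*The successors are linked.* The matrices are nonnegative, so with $\mu'$ from Definition 2,

$$xP_d\ge c_t\,\mu P_d\ge c_{t+1}\mu',\qquad y\widetilde P_d\ge c_t\,\mu\widetilde P_d\ge c_{t+1}\mu'.$$

By the induction hypothesis, the numbers

$$R(x,d)+\gamma V^*_{t+1}(xP_d)\qquad\text{and}\qquad R(y,d)+\gamma\widetilde V_{t+1}(y\widetilde P_d)$$

therefore differ by at most $2\rho(1-c_t)+\gamma e_{t+1}$. So do their maxima over $d$. The first maximum is $V^*_t(x)$ by (1). The second is within $\alpha(t)$ of $\widetilde V_t(y)$ by (2) and Definition 3. This proves (3). ∎

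If $V^*$ is replaced by the optimal $T$-step value, the same induction starts from $e_T=0$ and gives the bound $B_\delta+B_\alpha$. This is inequality (12) of [4]. Its special cases $\delta=0$ and $\alpha=0$ are Theorems 1 and 2 of that paper, which thus become consequences of the main argument.

### 3.2 Trial-based search and early stopping

FB-HSVI does not evaluate (2) everywhere. It updates a lower function $L_t$ and an upper function $U_t$ along sampled trajectories. The usual invariant of heuristic search value iteration [9] carries Theorem 1 over to such runs.

Define, on all distributions, $W_T=0$ and $W_t(\xi)=\max_d\{R(\xi,d)+\gamma W_{t+1}(\xi\widetilde P_d)\}$. This is (2) with $\alpha=0$. Each $W_t$ is convex, by induction.

A *run* starts from $L_T=U_T=0$ and from functions $L_t\le W_t\le U_t$ for $t<T$, where $L_t$ is a maximum of linear functions. The constants $\mp\rho/(1-\gamma)$ are one such choice. It then applies the following updates, for $t<T$ and in any order.

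1. Add to $L_t$ a linear piece $\xi\mapsto R(\xi,d)+\gamma\lambda(\xi\widetilde P_d)$, where $d\in\mathcal D_t$ and $\lambda$ is a piece of $L_{t+1}$.
2. At some $\xi\in\triangle_t$, set $U_t(\xi)$ to $R(\xi,d)+\gamma U_{t+1}(\xi\widetilde P_d)$, where $d=(\widetilde GU_{t+1})(\xi)$.
3. Interpolate: at convex combinations of stored points, set $U_t$ to the corresponding combinations of their stored values.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose a run reaches $U_0(\xi_0)-L_0(\xi_0)\le\eta$, where $\eta\ge0$. Then $|V^*_0(\xi_0)-L_0(\xi_0)|\le B+\eta$.*

*Proof.* Let $\beta_T=0$ and $\beta_t=\alpha(t)+\gamma\beta_{t+1}$. Every update preserves $L_t\le W_t\le U_t+\beta_t$. Update 1 does so because $\lambda\le W_{t+1}$. Update 2 stores a value of at least

$$\max_d\big\{R(\xi,d)+\gamma W_{t+1}(\xi\widetilde P_d)\big\}-\gamma\beta_{t+1}-\alpha(t)=W_t(\xi)-\beta_t .$$

Update 3 preserves the inequality because $W_t-\beta_t$ is convex.

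Since $\beta_0=B_\alpha$, we obtain $0\le W_0(\xi_0)-L_0(\xi_0)\le B_\alpha+\eta$. Theorem 1 with $\alpha=0$ gives $|V^*_0(\xi_0)-W_0(\xi_0)|\le B_\delta+\varepsilon$. Adding the two estimates proves the claim. ∎

A run that closes its gap therefore meets the bound $B$. In [4], the letter $\varepsilon$ also denotes the stopping tolerance of the algorithm, but in their Theorem 3 it accounts only for truncation. We keep the two quantities apart.

### 3.3 The executed policy

Let $\tilde\pi$ be any policy whose first $T$ rules are those selected by (2) along the planner's trajectory from $\xi_0$. Its true value $V^{\tilde\pi}_0(\xi_0)$ can differ from the estimate.

**Corollary 2.** *Under the hypotheses of Theorem 1, $V^*_0(\xi_0)-V^{\tilde\pi}_0(\xi_0)\le2B_\delta+B_\alpha+2\varepsilon$.*

*Proof.* The proof of Theorem 1 remains valid when each $\mathcal D_t$ is replaced by a nonempty subset. Apply it with the subsets $\{\tilde\pi_t\}$ and with $\alpha=0$. The optimal value becomes that of $\tilde\pi$, and the estimate at $\xi_0$ is unchanged. Thus $|V^{\tilde\pi}_0(\xi_0)-\widetilde V_0(\xi_0)|\le B_\delta+\varepsilon$. Add this to the bound of Theorem 1. ∎

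## 4 Examples

This section tests the statements above on three small problems. Each has one agent and one observation. We take $\triangle_t$ to be the whole simplex, $\rho>0$, and $\varepsilon=\gamma^T\rho/(1-\gamma)$.

**The bound is attained.** We add action errors to the two-state example of Lobel and Parr [7]. Suppose $c_t>0$ and $\alpha(t)\le2\rho c_t$ for all $t<T$. The states are $+$ and $-$, and the actions are $a_*,a_0,\dots,a_{T-1}$. The process starts in $+$, and the true state never changes. The rewards are

$$r(-,\cdot)=-\rho,\qquad r(+,a_*)=\rho,\qquad r(+,a_t)=\rho-\alpha(t)/c_t .$$

Thus $V^*_0(\xi_0)=\rho/(1-\gamma)$.

On entering step $t$, the approximate matrices reset the state to $-$ with probability $\delta(t)$. They satisfy Definition 2 with $\mu'=\nu=\mu P_d$. At step $t$, let $\widetilde G$ return the constant rule $a_t$ whenever Definition 3 permits it, and a maximizing rule otherwise.

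The mass $m$ on $+$ evolves independently of the rule. By backward induction, $\widetilde V_t$ depends only on $m$, and the rule $a_t$ falls short of the maximum by $m\alpha(t)/c_t$. Along the planner's trajectory $m=c_t$, so $a_t$ is selected and earns $\rho-2\rho(1-c_t)-\alpha(t)$. Summing with discounts gives $V^*_0(\xi_0)-\widetilde V_0(\xi_0)=B$.

With $\alpha=0$, a run initialized with $U_0=W_0$ and $L_0=W_0-\eta$ meets the condition of Corollary 1 immediately and has error $B+\eta$. So the term $\eta$ cannot be dropped.

**The loss of the executed policy can exceed $B$.** Take states $0,+,-$ with rewards $0,\rho,-\rho$. The process starts in $0$, where one action leads to $+$ and the other to $-$. Both of these states are absorbing. Let the first approximate transition exchange the two outcomes with probability $q\in(1/2,1)$, and let later transitions be exact. Then $\delta=(q,0,\dots,0)$.

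For $\alpha=0$ and $T\ge2$, the planner strictly prefers the action that really leads to $-$. Its policy loses $2\gamma\rho/(1-\gamma)$, whereas $B\le2q\gamma\rho/(1-\gamma)+\varepsilon$. As $q\downarrow1/2$ and $T\to\infty$, the ratio of the loss to $B$ tends to $2$. Theorem 3 of [4] must therefore be read as a statement about the estimate, and the coefficient of $B_\delta$ in Corollary 2 cannot be reduced.

**The estimation operator cannot be an arbitrary map.** In the first example, keep only the action $a_*$, and take $\alpha=0$ and a constant $\delta\in(0,1)$. Replace the approximate matrix by the nonlinear map that moves mass $\min(m,\delta)$ from $+$ to $-$. Each step admits the decomposition in Definition 2, with $\delta'=\min(m,\delta)$.

After $t$ steps, the displaced mass is $\min(1,t\delta)$, which exceeds $1-c_t$ for $t\ge2$. Hence the error exceeds $B$ when $T\ge3$. The assumption in [4] that $\widetilde P_d$ is a transition matrix therefore cannot simply be removed. Whether a given history-clustering routine satisfies Definition 2 is a separate question, which we do not address.

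## 5 Discussion and conclusion

This paper proved the main bound of [4] from two one-line facts about linked occupancy states: their rewards are close, and their successors are linked. The proof of Theorem 1 selects no optimal or intermediate policy and expands no product of matrices. It needs no metric on distributions and no convexity or linearity of value functions. It also avoids a delicate point in the last step of [4], where the state-estimation bound, established for exact action selection, is applied to two planners that both select approximately.

The bound and its hypotheses are due to Dibangoye, Buffet and Charpillet [4], and a common component of mass $(1-\delta)^t$ already appears in the expansion proving their Lemma 1. It is the analytic form of the classical coupling argument, in which two chains are kept together for as long as possible [6].

In ordinary MDPs, related results descend from the simulation lemma of Kearns and Singh [5]. Mastin and Jaillet [8] bound the loss caused by inaccurate transitions by working backward in time, which in their approach requires bounding a multilinear program. Lobel and Parr [7] obtain a tight simulation lemma by first estimating the overlap of the $t$-step distributions of a fixed policy and then summing reward differences. They also record the standard doubling argument that we used in Corollary 2. Their method, or a coupling, gives the term $B_\delta$ for a fixed policy when Definition 2 holds on the whole simplex. One must then still optimize over policies, propagate the selection errors and add the tail. Hypothesis (3) makes these separate stages unnecessary.

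Two further ingredients are borrowed. Reasoning with a relation that transitions preserve is the method of bisimulation. In that setting, Bian and Abate [2] prove a tight bound of the same product form for traces of approximately bisimilar Markov chains. Comparing two Bellman recursions action by action is standard in the approximation of dynamic programs [10].
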